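# A Sharp Communication Threshold for Distributed SCAD-Penalized Expectile Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Distributed methods for sparse expectile regression often treat the smoothly clipped absolute deviation (SCAD) and adaptive LASSO penalties alike, and aim to reproduce the pooled fit with little communication. We determine when this is possible. Suppose that $m\ge2$ machines hold $N$ polynomially bounded observations of $p$ covariates. Let $\tau$ be the expectile level and $a$ the SCAD parameter, and let the Gram matrix have eigenvalues in $[\mu,2\mu]$, where $\mu>1/(a-1)$. If $2\mu\min(\tau,1-\tau)>1/(a-1)$, then $O(mp\log^2N)$ bits give the pooled SCAD fit to inverse polynomial accuracy. The same cost suffices for the adaptive LASSO at every level. If the inequality is reversed and $3\le p\le N/6$, every interactive protocol that locates some *local* minimizer with probability close to one needs $\Omega(Np)$ bits on worst-case data. This holds even under a random partition, and even when all local minimizers have at most three nonzero coordinates. For $a=3.7$ and $\mu=1$, the transition occurs at $\tau\approx0.185$ and $0.815$. On the hard side we also study global minimization with $B$ bits and penalty level $\lambda$, for independent observations from a correctly specified model. Suppose that $p$ lies between $3\log_2N$ and a power of $\log N$, and that $m$, $N/m$, $B/m$ and $N/B$ exceed a suitable power of $\log N$. Then the minimax optimization error is $\lambda^2/\sqrt{N/m+B}$ up to logarithmic factors, and a gradient-enhanced loss built on a forwarded subsample attains it.

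**INDEX TERMS** Expectile regression, SCAD, communication complexity, local minimizer, lower bound.

## I. INTRODUCTION

When observations are spread over many machines, the natural benchmark for a distributed method is the fit that one machine would compute from the pooled data. Surrogate loss methods approach this benchmark by correcting a local loss with a global gradient [11], [13], [21], [26]. For well-conditioned convex problems, a small number of gradient exchanges is enough.

Expectile regression [17] describes heteroskedastic data through an asymmetric squared loss. Pan [18] and Pan and Liu [19] combined it with surrogate losses and with the SCAD [12] and adaptive LASSO [27] penalties. Pan and Liu partition the data at random, let every machine minimize a gradient-enhanced loss (GEL), and handle both penalties with one algorithm. They state oracle properties for a local minimizer and report that a few rounds bring the error down to that of the centralized method. Atanane *et al.* [3] extend the approach to $L^k$-quantile regression.

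We ask how far agreement with the pooled fit can be guaranteed. Two facts suggest that it should be cheap. The adaptive LASSO objective is convex. The least squares objective with SCAD may be nonconvex, but it is determined by $O(p^2)$ additive statistics. With an asymmetric loss and the SCAD penalty, both properties can fail at once.

We show that the cost then jumps. Under the design conditions of Section III, $O(mp\log^2N)$ bits suffice as long as the smallest guaranteed curvature of the loss exceeds the concavity of SCAD. As soon as it falls below, locating any local minimizer can cost $\Omega(Np)$ bits, a constant number for each entry of the design matrix. A second lower bound concerns global minimization with independent, correctly specified observations. In polylogarithmic dimension, and over the range of budgets given in Corollary 1, it shows that a single GEL minimization with a good pilot is optimal up to logarithms.

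The comparison between curvature and concavity is familiar from the analysis of nonconvex penalties [15], and SCAD problems are NP-hard in general [9]. Computational hardness does not imply a communication bound, and our first lower bound already holds for $p=3$. Communication bounds for optimization are known for convex problems [2], [25] and for one-shot learning with general nonconvex losses [22].

Two results are closest to ours. Babichenko *et al.* [4] study local optima of a sum of two arbitrary functions on a graph. They obtain a square-root bound in the number of vertices for hypercubes and grids, and note a linear bound for cliques. Our bound is linear in the size of the data, for a continuous objective made of convex regression losses and a fixed penalty, and it survives random partitioning. Li *et al.* [14] prove that a sketch which evaluates an $\ell_q$ loss to accuracy $\varepsilon$ needs about $\varepsilon^{-2}$ bits unless $q$ is an even integer. That bound concerns one-way evaluation. It does not apply to interactive minimization, which is cheap for well-conditioned convex losses. We know of no earlier communication lower bound for SCAD-penalized regression.

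Several of our tools are borrowed. The use of a homogeneous function to make local minimality hard goes back to Murty and Kabadi [16] and Ahmadi and Zhang [1]. We use the information bound for set disjointness in [5], in the random partition setting of [8]. The role of high-order Fourier coefficients of a nonpolynomial loss is taken from [14], and our parity lemma is a variant of the detection bounds in [7], [10], [20], [23]. The upper bounds use standard arguments. The contribution is the two lower bounds and the constructions behind them.

Section II defines the problem. Section III states the threshold and the lower bounds, and Section IV gives the matching GEL procedure. Section V discusses what remains open. All proofs are in the Appendix.

## II. DISTRIBUTED MINIMIZATION OF THE PENALIZED EXPECTILE LOSS

Each of $m\ge2$ machines holds $n$ observations $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, and $N=nm$. For $\tau\in(0,1)$, let

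$$\rho_\tau(u)=|\tau-I(u\le0)|\,u^2,\qquad Q_N(\beta)=\frac1N\sum_{i=1}^N\rho_\tau(y_i-x_i^{\mathrm T}\beta).$$

Write $Q_j$ for the average loss on machine $j$. The SCAD penalty with parameter $a>2$ is defined by $p_\lambda(0)=0$ and

$$p_\lambda'(t)=\min\{\lambda,\ \omega(a\lambda-t)_+\},\qquad \omega=\frac1{a-1}.$$

The pooled SCAD objective is

$$F(\beta)=Q_N(\beta)+\sum_{k=1}^pp_\lambda(|\beta_k|).\tag{2.1}$$

The adaptive LASSO objective has the penalty $\lambda\sum_kw_k|\beta_k|$ instead, with known weights $w_k\ge0$. Given a pilot $\bar\beta$, the SCAD-penalized GEL of [19] is

$$Q_j(\beta)+\langle\nabla Q_N(\bar\beta)-\nabla Q_j(\bar\beta),\beta\rangle+\sum_{k=1}^pp_\lambda(|\beta_k|).\tag{2.2}$$

In a *$B$-bit protocol*, the machines write at most $B$ bits in total on a board that all of them can read. Each bit may depend on the writer's data, the board and shared random coins. The board and the coins determine who writes next, and they determine the output. The number of rounds and the amount of local computation are unrestricted. This covers finite-precision algorithms with a central processor, as well as decentralized ones. A *random partition* assigns the observations to the machines by a uniformly random permutation.

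## III. COMMUNICATION BOUNDS

Put $\tau_*=\min(\tau,1-\tau)$. Throughout, $\tau$, $a$ and $\mu>\omega$ are fixed, and $N^{-1}\le\lambda\le1$. A standardized orthogonal design has $\mu=1$, which always satisfies $\mu>\omega$. The positive constants $c$, $C$ and $N_0$ depend only on $(\tau,a,\mu)$ and may change from line to line. We write $\|\cdot\|$ for the Euclidean or operator norm, and use one of two conditions.

**(C1)** The data are fixed, $\mu I\preceq N^{-1}\sum_ix_ix_i^{\mathrm T}\preceq2\mu I$, and $\max_i|y_i|\le N$.

**(C2)** The observations are independent copies of $(x,y)$, where $y=x^{\mathrm T}\beta_0+\epsilon$ and $\mathrm E[\rho_\tau'(\epsilon)\mid x]=0$. Moreover, $\mu I\preceq\mathrm E[xx^{\mathrm T}]\preceq2\mu I$, $\|x\|_\infty^2\le2\mu$ and $|y|\le N$.

### A. FIXED DATA

**Theorem 1 (Convex Side):** Assume (C1), and let $0<\varepsilon\le1$. For any partition, a deterministic protocol with $Cmp\log^2(N/\varepsilon)$ bits outputs a point within $\varepsilon$ of the adaptive LASSO minimizer. If $2\tau_*\mu>\omega$, then $F$ has a unique local minimizer, and the same bound holds for it.

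**Theorem 2 (Every Local Minimizer Is Expensive):** Suppose that $2\tau_*\mu<\omega$, $N\ge N_0$ and $3\le p\le N/6$. Set $\varepsilon_m=1/4$ if $m\ge144$, and $\varepsilon_m=4^{-13}$ otherwise. There is a family of data sets satisfying (C1) and $\max_i\|x_i\|^2\le Cp$ with the following properties.

(I) For each data set, every local minimizer of $F$ has at most three nonzero coordinates.

(II) Suppose that, for each data set, a $B$-bit protocol outputs a point within $\lambda/4$ of some local minimizer of $F$, with probability at least $1-\varepsilon_m$ over the random partition and the coins. Then

$$B\ge cNp.$$

The same bound holds if the protocol must instead output the support of some local minimizer.

**Remark 1:** Theorems 1 and 2 place the transition at $\tau_*=1/\{2\mu(a-1)\}$. Take $a=3.7$ and $\mu=1$. For two machines, the worst-case cost is $O(p\log^2N)$ at $\tau=0.19$ and $\Omega(Np)$ at $\tau=0.18$. Every $\tau\ne1/2$ is on the hard side for some $\mu>\omega$. For example, the levels $0.3$ and $0.7$ used in [19] are hard for $0.371\le\mu\le0.617$.

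**Remark 2:** Each observation in the hard family is one of $O(N2^p)$ known possibilities. When $p\ge\log N$, sending all the data therefore costs $O(Np)$ bits. On this family no protocol improves on that by more than a constant factor.

**Remark 3:** Theorem 2 allows fixed $p$ and $m$, together with the tuning $\lambda\to0$, $\sqrt N\lambda\to\infty$ of [19]. The tolerance $\lambda/4$ is then much larger than $N^{-1/2}$. There is no conflict with oracle theorems, because they hold the nonzero coefficients fixed, while ours are of order $\lambda$ or smaller.

### B. INDEPENDENT OBSERVATIONS

The data in Theorem 2 are adversarial. For global minimization, the difficulty also arises from heteroskedasticity in a correctly specified model.

**Theorem 3 (Lower Bound Under the Model):** Suppose that $2\tau_*\mu<\omega$, $N\ge N_0$, $p\ge3\log_2N$ and $\sigma\ge p\lambda$. There is a constant $c_0=c_0(\tau,a,\mu)>0$ such that the following holds whenever

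$$B+n\log(2m)\le c_0\,\frac{N\lambda^2}{p^4\sigma^2}.\tag{3.1}$$

For every $B$-bit protocol there is a distribution satisfying (C2), with $x$ uniform on $\{\pm\sqrt\mu\}^p$ and error variance of order $\sigma^2$, under which the output $\widehat\beta$ has both of the following properties with probability at least $0.8$.

(I) $F(\widehat\beta)-\min F\ge\dfrac{c\lambda^2}{p\sqrt{B+n\log(2m)}}$.

(II) $\widehat\beta$ is at distance at least $\lambda/20$ from every global minimizer of $F$.

**Remark 4:** With $\sigma=p\lambda$, condition (3.1) allows budgets of order $N/p^6$, provided that $m/\log(2m)\ge Cp^6$. With noise of unit order and $p\lambda\le1$, it allows budgets of order $N\lambda^2/p^4$, provided that $m\lambda^2/\log(2m)\ge Cp^4$.

## IV. GEL ALGORITHM WITH A FORWARDED SUBSAMPLE

Theorem 3 can be matched by enlarging the sample on which the GEL is built. Fix $n\le n'\le N$. All transmitted numbers are rounded to $C\log N$ bits.

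**Algorithm 1**

1. Run $C\log N$ steps of distributed gradient descent on $Q_N$, starting from zero. Call the result $\bar\beta$.
2. Each machine writes $\nabla Q_j(\bar\beta)$. Machines $2,\dots,m$ also write a total of $n'-n$ observations, taken from prespecified positions.
3. Machine 1 forms the average loss $Q'$ of its own and the forwarded observations. It writes a global minimizer of (2.2), with $Q'$ in place of $Q_j$, over the ball of radius $2\lambda\sqrt p/(\tau_*\mu)$ around $\bar\beta$.

**Theorem 4 (Upper Bound):** Assume (C2) and $n\ge Cp^3$. Algorithm 1 uses at most $C\{mp\log^2N+(n'-n)p\log N\}$ bits. With probability at least $0.9$, its output satisfies

$$F(\widehat\beta)-\min F\le Cp^{5/2}\lambda^2/\sqrt{n'}.$$

Let $\mathcal E(B)$ be the smallest bound on $F(\widehat\beta)-\min F$ that a $B$-bit protocol can guarantee with probability $0.9$ under every distribution satisfying (C2).

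**Corollary 1 (Minimax Rate):** Suppose that $2\tau_*\mu<\omega$ and $3\log_2N\le p\le(\log N)^b$ for a fixed $b$. There is $b'=b'(b)$ such that, for large $N$, if each of $m$, $n$, $B/m$ and $N/B$ is at least $(\log N)^{b'}$, then

$$(\log N)^{-b'}\frac{\lambda^2}{\sqrt{n+B}}\le\mathcal E(B)\le(\log N)^{b'}\frac{\lambda^2}{\sqrt{n+B}}.$$

**Remark 5:** For $n'=n$, step 3 is the GEL minimization of [19], restricted to a ball. In the range of Corollary 1, no protocol with $B\le n$ bits improves on it by more than logarithmic factors. This includes protocols that iterate it or average it over machines. With a larger budget, it is optimal up to logarithms to spend the extra bits on raw observations.

## V. CONCLUSION AND DISCUSSION

The two penalties treated together in [19] have very different communication costs. Under (C1), the pooled adaptive LASSO fit is cheap at every fixed expectile level. The pooled SCAD fit is cheap when $2\tau_*\mu>\omega$. When $2\tau_*\mu<\omega$, even a local minimizer can require communication proportional to the size of the data. A user who needs a guaranteed match with the pooled SCAD fit can remove the obstruction by choosing $a>1+1/(2\tau_*\mu)$.

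These results concern the computation of the pooled fit, and do not say that $\beta_0$ is hard to estimate by other means. They also do not cover mere stationary points, which are what local linear approximation [28] guarantees in general: the hard instances of Theorem 2 share a known stationary point. The cost of finding a stationary point, the boundary case $2\tau_*\mu=\omega$, and the exact power of $p$ in $\mathcal E(B)$ remain open.

## APPENDIX
## PROOF OF THEOREMS

Replacing $(y,\beta,\tau)$ by $(-y,-\beta,1-\tau)$ if necessary, we assume that $\tau\le1/2$. Put $\kappa=1-2\tau$, so that

$$\rho_\tau(-t)=\tau t^2+\kappa t_+^2=\tfrac12t^2+\tfrac\kappa2t|t|.\tag{A.1}$$

The function $t\mapsto p_\lambda(|t|)+\omega t^2/2$ is convex on $\mathbb R$ and affine on $[\lambda,a\lambda]$. The penalty is $\lambda$-Lipschitz in each coordinate, so every local minimizer of $F$ satisfies

$$\|\nabla Q_N(\beta)\|_\infty\le\lambda.\tag{A.2}$$

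Lemmas 1 and 2 are used for Theorem 2, and Lemmas 3 and 4 for Theorem 3.

**Lemma 1 (Bar-Yossef *et al.* [5]):** Two players hold bits $(A_l)_l$ and $(A'_l)_l$. The pairs $(A_l,A'_l)$ are independent, and equal $(0,0)$, $(0,1)$, $(1,0)$ with probabilities $1/2$, $1/4$, $1/4$. For a deterministic $B$-bit protocol, let $\Delta_l$ be the total variation distance between the laws of the transcript when pair $l$ is overwritten by $(0,0)$ and by $(1,1)$. Then $\sum_l\Delta_l^2\le8B$.

*Proof of Lemma 1:* We recall the argument. Let a fair coin $E_l$ choose which bit of pair $l$ is set to zero, the other bit being uniform. Given $E=(E_l)_l$, all bits are independent, so the transcript $\Pi$ satisfies $B\ge\sum_lI(A_l,A_l';\Pi\mid E)$.

Given the coins other than $E_l$, the other bits act as private randomness. Let $\Pi_{st}$ be the resulting transcript law when pair $l$ equals $(s,t)$. Let $h$ be the Hellinger distance, normalized so that $h\le1$. Two facts are proved in [5]. The information in bits about a uniform choice between two laws is at least their squared Hellinger distance, and $h(\Pi_{01},\Pi_{10})=h(\Pi_{00},\Pi_{11})$. Hence the $l$-th term is at least

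$$\tfrac12\mathrm E\big[h^2(\Pi_{00},\Pi_{01})+h^2(\Pi_{00},\Pi_{10})\big]\ge\tfrac14\mathrm E\,h^2(\Pi_{00},\Pi_{11})\ge\tfrac18\Delta_l^2.$$

The last step uses $\mathrm{TV}\le\sqrt2\,h$ and convexity. ∎

**Lemma 2:** Under the assumptions of Theorem 2, put $K=\lfloor N/24\rfloor$, $d=p-2$, $R=(a-1)\lambda/2$ and

$$\beta^\circ=(\lambda+R,\lambda+R,0,\dots,0)^{\mathrm T}.$$

To each pair of arrays $A,A'\in\{0,1\}^{K\times d}$ one can assign a data set satisfying (C1) and $\max_i\|x_i\|^2\le Cp$. For each $i\le K$, six observations depend only on the row $A_i$, and six only on $A_i'$. All other observations are fixed. Call $(i,k)$ a *collision* if $A_{ik}=A'_{ik}=1$.

(a) If there is no collision, $\beta^\circ$ is the only local minimizer of $F$.

(b) If $(i,k)$ is the only collision, every local minimizer is at distance at least $R$ from $\beta^\circ$. Its support contains $k+2$ and is contained in $\{1,2,k+2\}$.

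*Proof of Lemma 2:* Write $\beta=\beta^\circ+s$, where $s=(u,v)\in\mathbb R^2\times\mathbb R^d$. Put $\alpha=\pi/(2K)$ and $\gamma=2\kappa\sin\alpha$. The construction has two parameters. We first take $\delta>0$ small enough, in terms of $(N,p,\tau,a,\mu)$, for the requirements below. We then choose

$$0<D<\delta^2\gamma^2/(4\omega)\tag{A.3}$$

outside a finite set, which is specified in Step 5.

*Step 1: observations that carry the arrays.* Let $g_l=(-\sin l\alpha,\cos l\alpha)$, $h_{-1}=h_1=1$ and $h_0=-2\cos\alpha$. For each $i\le K$, each $r\in\{-1,0,1\}$ and each sign, include the observation

$$x=\sqrt{N\delta}\,z,\qquad y=x^{\mathrm T}\beta^\circ,\qquad z=\big(\pm g_{2i+r},\ h_r(\tfrac34\mathbf 1-A_i)\big).$$

Do the same with $A_i'$. These $12K$ observations contribute $\delta H(s)$ to $Q_N$, where $H(s)=\sum_z\rho_\tau(-z^{\mathrm T}s)$.

Two observations that differ only in the sign contribute $P(t,w)=\rho_\tau(-w-t)+\rho_\tau(-w+t)$ to $H$. Here $t=g_{2i+r}^{\mathrm T}u$ and $w=h_r(\frac34\mathbf 1-A_i)^{\mathrm T}v$. By (A.1),

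$$P(t,0)=t^2,\qquad\partial_wP=2w+2\kappa\max(|t|,|w|),\qquad\big|\partial_wP-2\kappa|t|\big|\le4|w|.$$

For each $r$, the $K$ directions $g_{2i+r}$ are equally spaced modulo $\pi$. Also, $\sum_rh_r^2\le6$. Summing over the observations gives

$$H(u,0)=3K\|u\|^2,\qquad\|\nabla_vH(u,v)+G(u)\|\le\Gamma\|v\|,\tag{A.4}$$

where $\Gamma=48Kd$ and

$$G(u)=\sum_{i=1}^K\psi_i(u)\big(A_i+A_i'-\tfrac32\mathbf 1\big),\qquad\psi_i(u)=2\kappa\sum_rh_r|g_{2i+r}^{\mathrm T}u|.$$

If $u$ has polar angle $\phi$, then $g_l^{\mathrm T}u=\|u\|\sin(\phi-l\alpha)$. The identity $\sin(t+\alpha)+\sin(t-\alpha)=2\cos\alpha\sin t$ yields

$$\psi_i(u)=4\kappa\|u\|\sin\big((\alpha-\operatorname{dist}(\phi,2i\alpha+\pi\mathbb Z))_+\big).\tag{A.5}$$

Thus each $\psi_i$ is nonnegative, and at angle $2i\alpha$ only $\psi_i$ is nonzero.

*Step 2: fixed observations.* For $k\le2$, set $q_k=\omega/2+D-3K\delta$ and $\ell_k=\lambda/2$. For $k\ge3$, set $q_k=\omega/2$ and $\ell_k=\lambda$. Define

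$$\zeta_k^2=(q_k-\tau\mu)/\kappa,\qquad\eta_k^2=(\mu-2q_k)/\kappa.$$

Since $2\tau\mu<\omega<\mu$, both numbers are bounded below by a positive constant when $\delta$ is small. They satisfy $2\zeta_k^2+\eta_k^2=\mu$ and $\zeta_k^2+\tau\eta_k^2=q_k$.

Let $e_k$ be the $k$-th unit vector. For each $k$, take three observations whose pairs $(x,\ y-x^{\mathrm T}\beta^\circ)$ are

$$(\zeta_ke_k,0),\qquad(-\zeta_ke_k,0),\qquad\big(\eta_ke_k,\ \ell_k/(2\tau\eta_k)\big).$$

Multiply each by $\sqrt{N/J}$ and repeat it $J=\lfloor N/(6p)\rfloor$ times. We have now used $12K+3pJ\le N$ observations. Set the remaining ones to zero.

The fixed observations contribute exactly $\mu I$ to the Gram matrix. Since $N/J\le12p$, for small $\delta$ the data satisfy $\|x_i\|^2\le Cp$, $|y_i|\le C\sqrt p$ and (C1). Up to a constant, the observations for coordinate $k$ contribute

$$q_ks_k^2-\ell_ks_k+\kappa\eta_k^2(s_k-t_k)_+^2$$

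to $Q_N$, where $t_k=\ell_k/(2\tau\eta_k^2)>\ell_k/\omega$. In particular, $t_k>R$ for $k\le2$ and $t_k>\lambda$ for $k\ge3$. Therefore

$$F(\beta^\circ+s)-F(\beta^\circ)=\sum_{k=1}^pU_k(s_k)+(D-3K\delta)\|u\|^2+\delta H(s),\tag{A.6}$$

where

$$U_k(t)=p_\lambda(|\beta_k^\circ+t|)-p_\lambda(\beta_k^\circ)+\tfrac\omega2t^2-\ell_kt+\kappa\eta_k^2(t-t_k)_+^2.$$

Each $U_k$ is convex. For $k\le2$, it vanishes on $[-R,R]$, and hence is nonnegative. For $k\ge3$, it equals $\omega t^2/2+2\lambda(-t)_+$ on $[-\lambda,\lambda]$.

*Step 3: the support of a local minimizer.* Let $\beta^\circ+s$ be a local minimizer. The loss $Q_N$ is $2\tau\mu$-strongly convex, and $\nabla Q_N(\beta^\circ)=-(\ell_k)_k$. By (A.2), $\|s\|\le\lambda\sqrt p/(\tau\mu)$. For small $\delta$, we have $\delta\|\nabla_vH\|<\omega\lambda$ throughout this ball. For $k\ge3$, convexity gives $U_k'\le-2\lambda$ on $(-\infty,0)$ and $U_k'\ge\omega\lambda$ on $[\lambda,\infty)$. Consequently, $0\le v_k<\lambda$ for every $k\le d$.

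Suppose that $\bar v=\max_kv_k>0$, and require $\delta\Gamma\sqrt d\le\omega/4$. Whenever $v_k>0$, stationarity and (A.4) give

$$|\omega v_k-\delta G_k(u)|\le\omega\bar v/4.\tag{A.7}$$

Put $\Psi=\sum_i\psi_i(u)$. We always have $G_k(u)\le\Psi/2$, so (A.7) at the largest coordinate gives $\delta\Psi/2\ge3\omega\bar v/4$. If column $k$ has no collision, then $G_k(u)\le-\Psi/2$, and (A.7) would force $v_k<0$. Hence $v$ is supported on the columns that contain a collision.

If $v=0$, then (A.6) reduces to $U_1(u_1)+U_2(u_2)+D\|u\|^2$. This function is convex and has its only minimum at zero, so $u=0$. Since $F$ is coercive, it has a minimizer. This proves (a).

*Step 4: a collision creates a descent direction.* Let $(i,k)$ be the only collision, and let $u$ be the unit vector at angle $2i\alpha$. By (A.5), $G_k(u)=\gamma$. Integrating (A.4) gives

$$H(u,v)\le3K\|u\|^2-v^{\mathrm T}G(u)+\Gamma\|v\|^2/2.$$

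Take $v=we_k$ with $w=\delta\gamma/(2\omega)$. The function $H$ is positively homogeneous of degree two. For small $t>0$, (A.6) and (A.3) therefore give

$$F(\beta^\circ+t(u,v))-F(\beta^\circ)\le t^2(D+\omega w^2-\delta\gamma w)<0.$$

So $\beta^\circ$ is not a local minimizer. By Step 3, every local minimizer has $v=v_ke_k$ with $0<v_k<\lambda$. This is the claim about supports in (b).

*Step 5: no local minimizer is close to $\beta^\circ$.* Suppose that such a minimizer has $\|u\|<R$. We have $\nabla H(s)=2\sum_zw_zzz^{\mathrm T}s$ with weights $w_z\in\{\tau,1-\tau\}$. The stationarity equations for $(u_1,u_2,v_k)$ thus take the form

$$\big(M+2D\operatorname{diag}(1,1,0)\big)(u_1,u_2,v_k)^{\mathrm T}=0.$$

The matrix $M$ is determined by $A$, $A'$, $k$ and the weights. It therefore belongs to a finite set that does not depend on $D$, and it satisfies $M_{33}\ge\omega$. The determinant of the system is a quadratic polynomial in $D$ with leading coefficient $4M_{33}>0$. Choose $D$ in (A.3) outside the roots of these finitely many polynomials. The system then forces $v_k=0$, a contradiction. Hence $\|u\|\ge R$. ∎

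For $S\subseteq\{1,\dots,p\}$ and $\xi\in\{\pm1\}^p$, write $\chi_S(\xi)=\prod_{k\in S}\xi_k$. Let $\mathcal S$ consist of the sets whose size is a positive multiple of four. Then $|\mathcal S|\ge2^{p-2}-2^{p/2-1}-1\ge2^p/5$ for large $p$.

**Lemma 3:** Let $N\ge N_0$, $p\ge3\log_2N$ and $\theta=1/\big(50\sqrt{B+n\log(2m)}\big)$. Each machine holds $n$ independent pairs $(\xi,Y)$, where $\xi$ is uniform on $\{\pm1\}^p$ and $Y\mid\xi\sim\mathcal N(\theta\chi_S(\xi),1)$. For every $B$-bit protocol there is $S\in\mathcal S$ under which the protocol outputs $S$ with probability at most $0.1$.

*Proof of Lemma 3:* The $N$ vectors $\xi$ are distinct except with probability $N^22^{-p}\le1/N$. Condition on distinct values and on the coins. Let $Y^j\in\mathbb R^n$ be the labels on machine $j$, and let $\chi_S^j$ be the corresponding vector of parities. Let $\mathrm P_0$ make all labels independent standard normal. Under $S$, machine $j$ has likelihood ratio $\exp(W_{jS}-\varsigma/2)$ with respect to $\mathrm P_0$, where

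$$W_{jS}=\theta\langle Y^j,\chi_S^j\rangle,\qquad\varsigma=n\theta^2\le\frac1{2500\log(2m)}.$$

We first truncate this ratio. Let $T(w)$ be $e^{w-\varsigma/2}$ clipped to $[3/4,5/4]$, and put $T_0=T-\mathrm ET(W)$, where $W\sim\mathcal N(0,\varsigma)$. Then $|T_0|\le1/2$, and $T_0$ is $5/4$-Lipschitz. Clipping occurs only if $|W|>1/5$, so the Cauchy–Schwarz inequality gives

$$\mathrm E|e^{W-\varsigma/2}-T(W)|\le\big\{2(e^\varsigma-1)e^{-1/(50\varsigma)}\big\}^{1/2}\le(2m)^{-25}.$$

Let $\widetilde{\mathrm P}_S$ have density $\prod_j\{1+T_0(W_{jS})\}$ with respect to $\mathrm P_0$. It is within $m(2m)^{-25}\le0.01$ of the true law in total variation.

The inputs that produce a given transcript $\Pi$ form a product set $E_1\times\dots\times E_m$. Hence

$$\frac{\widetilde{\mathrm P}_S(\Pi)}{\mathrm P_0(\Pi)}=\prod_j(1+b_{jS}),\qquad b_{jS}=\mathrm E_0[T_0(W_{jS})\mid Y^j\in E_j].$$

Each $b_{jS}$ is a function of $\Pi$ with $\mathrm E_0b_{jS}=0$ and $|b_{jS}|\le1/2$. Since $-\log(1+b)\le-b+b^2$ on this range, the divergence between the transcript laws satisfies

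$$\mathrm{KL}_S:=\mathrm E_0\log\frac{\mathrm P_0(\Pi)}{\widetilde{\mathrm P}_S(\Pi)}\le\sum_j\mathrm E_0b_{jS}^2.\tag{A.8}$$

Give $\mathbb R^{\mathcal S}$ the root mean square norm. Because the vectors $\xi$ are distinct, the average of $\langle y,\chi_S^j\rangle^2$ over all $2^p$ subsets equals $\|y\|^2$. Its average over $\mathcal S$ is therefore at most $5\|y\|^2$. It follows that the map $Y^j\mapsto(T_0(W_{jS}))_{S\in\mathcal S}$ is Lipschitz with squared constant at most $8\theta^2$.

Let $X$ be the inner product of this map with a unit vector. Gaussian concentration [6, Theorem 5.5] gives $\mathrm E_0e^{tX}\le e^{4\theta^2t^2}$. By Jensen's inequality,

$$t\,\mathrm E_0[X\mid Y^j\in E_j]\le4\theta^2t^2+\log\frac1{\mathrm P_0(Y^j\in E_j)}.$$

Optimizing over $t$ and over the unit vector gives

$$\frac1{|\mathcal S|}\sum_Sb_{jS}^2\le16\theta^2\log\frac1{\mathrm P_0(Y^j\in E_j)}.$$

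These logarithms sum over $j$ to $\log(1/\mathrm P_0(\Pi))$, whose expectation is at most $B\log2$. By (A.8), the average of $\mathrm{KL}_S$ is at most $12\theta^2B$. Pinsker's inequality bounds the average total variation distance between the transcript laws by $\theta\sqrt{6B}\le0.05$.

Under $\mathrm P_0$, the probability of outputting $S$, averaged over $\mathcal S$, is at most $1/|\mathcal S|$. The true average success probability is thus at most $1/|\mathcal S|+0.05+0.01+1/N\le0.1$. ∎

**Lemma 4:** Suppose that $2\tau\mu<\omega$, $N\ge N_0$, $p\ge3\log_2N$ and $\sigma\ge p\lambda$. There are laws $\nu_z$ for $z\in[-1,1]$, a number $\Lambda\ge c\lambda^2/p$, a constant $C_1$, and a map $\widehat S$ from $\mathbb R^p$ to subsets of $\{1,\dots,p\}$, with the following properties.

(a) The law $\nu_z$ is affine in $z$. It has $\tau$-expectile zero, support in $[-C\sigma,C\sigma]$, and variance of order $\sigma^2$.

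(b) Let $S\in\mathcal S$ and $C_1p^2\sigma/(\lambda\sqrt N)\le\vartheta\le1$. Draw $N$ independent observations with $\xi$ uniform on $\{\pm1\}^p$ and

$$x=\sqrt\mu\,\xi,\qquad y=x^{\mathrm T}\beta_0+\epsilon,\qquad\beta_0=a\lambda\mathbf 1,\qquad\epsilon\mid\xi\sim\nu_{\vartheta\chi_S(\xi)}.$$

With probability at least $0.9$, we have $\widehat S(\beta)=S$ for every $\beta$ within $\lambda/20$ of the set $\{F\le\min F+\vartheta\Lambda/10\}$.

*Proof of Lemma 4:* Put

$$f=\frac{\omega/(2\mu)-\tau}{\kappa}\in(0,\tfrac12),\qquad\varpi=\frac{\pi}{2\sqrt\mu\,(a-1)\lambda},\qquad r=2a\lambda\sqrt p.$$

Let $L$ be the smallest solution of $\sin\varpi L=\varpi L\cos\varpi L$ with $L\ge r\sqrt{\mu p}$. Consecutive positive solutions are less than $2\pi/\varpi$ apart, so $L$ is of order $p\lambda$.

Let $\nu_z$ have density $\frac f{2L}(1-z\sin\varpi e)$ for $e\in[-L,L]$, an atom of mass $f/2$ at $-e_-$, and an atom of mass $1-3f/2$ at $e_+$. Choose the atoms so that

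$$2\tau(1-3f/2)e_+=f\kappa L/2+f(1-\tau)e_-,\qquad\min(e_+,e_-)=L+\sigma.$$

Both $e_+$ and $e_-$ are then of order $\sigma$, and $\int\rho_\tau'\,d\nu_0=0$. The choice of $L$ gives

$$\int_{-L}^L\rho_\tau'(e)\sin\varpi e\,de=2\int_0^Le\sin\varpi e\,de=0.$$

Hence $\int\rho_\tau'\,d\nu_z=0$ for every $z$, which proves (a).

Define $g_z(t)=\int\{\rho_\tau(e-t)-\rho_\tau(e)\}\,\nu_z(de)$. Then $g_z(0)=g_z'(0)=0$, and $g_z''(t)=2\tau+2\kappa\nu_z((-\infty,t])$ for $|t|\le L$. Integrating twice gives, on this range,

$$g_z(t)=\frac{\omega t^2}{2\mu}+\frac{\kappa ft^3}{6L}+z\Lambda\Big(1-\cos\varpi t-\frac{\varpi^2t^2}2\cos\varpi L\Big),\qquad\Lambda=\frac{\kappa f}{L\varpi^3}.\tag{A.9}$$

The number $\Lambda$ is of order $\lambda^2/p$.

Write $v=(\beta_0-\beta)/\{(a-1)\lambda\}$ and

$$\Psi_S(v)=\prod_{k\in S}\sin\frac{\pi v_k}2\prod_{k\notin S}\cos\frac{\pi v_k}2.$$

Summing over all subsets gives $\sum_S\Psi_S(v)^2=1$. Also, $\partial_k\Psi_S=\pm\frac\pi2\Psi_{S\triangle\{k\}}$, so each $\Psi_S$ is $\pi/2$-Lipschitz. Let $\widehat S(\beta)$ maximize $\Psi_S(v)$ over $S$.

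If $\|\beta-\beta_0\|\le r$, then $t=x^{\mathrm T}(\beta-\beta_0)$ satisfies $|t|\le L$ and $\varpi t=-\pi\xi^{\mathrm T}v/2$. Symmetry gives $\mathrm Et^3=0$. Since $|S|\ge4$, we have $\mathrm E\chi_S=\mathrm E\chi_St^2=0$. Since four divides $|S|$, independence of the coordinates gives $\mathrm E\chi_S\cos\varpi t=\Psi_S(v)$. By (A.9),

$$\mathrm E[Q_N(\beta)-Q_N(\beta_0)]=\frac\omega2\|\beta-\beta_0\|^2-\vartheta\Lambda\Psi_S(v).\tag{A.10}$$

Let $Z$ be the largest absolute deviation of $Q_N(\beta)-Q_N(\beta_0)$ from (A.10) on this ball. Each loss is $C\sigma$-Lipschitz in $t$ for $|t|\le L$. Symmetrization and contraction [6, Chapter 11] give

$$\mathrm EZ\le C\sigma r\sqrt{p/N}\le C\sigma\lambda p/\sqrt N.$$

If $C_1$ is large enough, Markov's inequality gives $Z\le\vartheta\Lambda/20$ with probability at least $0.9$. We work on this event.

On the sphere $\|\beta-\beta_0\|=r$, for large $N$,

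$$Q_N(\beta)-Q_N(\beta_0)\ge2(a+1)p\lambda^2-2\Lambda\ge(a+1)p\lambda^2.$$

By convexity, the last bound also holds outside the ball. The penalty at $\beta_0$ is $(a+1)p\lambda^2/2$, so $F>F(\beta_0)$ outside the ball.

The function $\frac\omega2(t-a\lambda)^2+p_\lambda(|t|)-p_\lambda(a\lambda)$ is convex and vanishes on $[\lambda,a\lambda]$, so it is nonnegative. Inside the ball, therefore,

$$F(\beta)-F(\beta_0)\ge-\vartheta\Lambda\Psi_S(v)-Z.$$

At the point where $v$ is the indicator of $S$, which lies in the ball, $F(\beta)-F(\beta_0)\le-\vartheta\Lambda+Z$. It follows that every point of $\{F\le\min F+\vartheta\Lambda/10\}$ lies in the ball and has $\Psi_S(v)\ge0.8$.

Moving $\beta$ by at most $\lambda/20$ moves $v$ by at most $1/20$, and leaves $\Psi_S(v)\ge0.8-\pi/40>1/\sqrt2$. Since the squares sum to one, $S$ is then the unique maximizer. ∎

*Proof of Theorem 1:* Put $\omega'=0$ for the adaptive LASSO and $\omega'=\omega$ for SCAD. Write the objective as $f+g$, where $f=Q_N-\omega'\|\beta\|^2/2$. Then $g$ is convex and known to every machine. The function $f$ is $4\mu$-smooth and $(2\tau\mu-\omega')$-strongly convex. Hence the objective has a unique local minimizer, and the map

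$$\beta\mapsto\operatorname{prox}_{g/(4\mu)}\big(\beta-\nabla f(\beta)/(4\mu)\big)$$

contracts toward it by the factor $1-(2\tau\mu-\omega')/(4\mu)$.

Comparison with the objective at zero shows that the minimizer has norm at most $CN$. Start at zero, and let the machines write their gradients to coordinatewise accuracy $c\varepsilon/\sqrt p$. Rounding errors accumulate as a geometric series, so $C\log(N/\varepsilon)$ steps reach accuracy $\varepsilon$. All iterates and local gradients are bounded by a power of $N$. Each step therefore costs $Cmp\log(N/\varepsilon)$ bits. ∎

*Proof of Theorem 2:* Use the data sets of Lemma 2 with at most one collision. Property (I) is immediate. Since $R>\lambda/2$, a correct output of either kind reveals whether there is a collision.

Call block $i$ *separated* if no machine holds both an observation that depends on $A_i$ and one that depends on $A_i'$. Let $\pi_m$ be the probability of this event. Two given observations share a machine with probability at most $1/m$, so $\pi_m\ge1-36/m$. The machines can also be divided into two groups with at least $N/3$ positions each. Placing the two sets of six observations in different groups gives $\pi_m\ge(1/3-5/N)^{12}\ge4^{-12}$. In both cases of the theorem,

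$$\pi_m-2\varepsilon_m\ge4^{-13}.$$

Draw the pairs $(A_{ik},A'_{ik})$ as in Lemma 1, independently of the partition and the coins. Given the partition and the coins, let $\Delta_{ik}$ be the total variation distance between the transcript laws when pair $(i,k)$ is overwritten by $(0,0)$ and by $(1,1)$. The first choice gives no collision, and the second gives exactly one. The protocol fails with probability at most $\varepsilon_m$ in each case, so

$$\mathrm E\big[\Delta_{ik}\,I(i\text{ separated})\big]\ge\pi_m-2\varepsilon_m\ge4^{-13}.\tag{A.11}$$

Now color the machines red or blue by independent fair coins that the protocol does not see. Call block $i$ *split* if its six $A_i$ observations are on red machines and its six $A_i'$ observations are on blue machines. Given the partition, a separated block is split with probability at least $2^{-12}$.

Fix the partition, the protocol's coins, the coloring, and the bits of all blocks that are not split. Two players, holding the remaining parts of $A$ and $A'$, can then simulate the red and the blue machines. Apply Lemma 1, and average over the fixed bits using convexity. This gives

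$$\sum_{i\text{ split}}\sum_{k=1}^d\Delta_{ik}^2\le8B.$$

The numbers $\Delta_{ik}$ do not depend on the coloring. Taking expectations and using (A.11), we obtain $8B\ge2^{-12}4^{-26}Kd$. Finally, $Kd\ge cNp$. ∎

*Proof of Theorem 3:* Take $\theta$ from Lemma 3 and put $\vartheta=2\Phi(\theta)-1$, where $\Phi$ is the standard normal distribution function. Then $\theta/2\le\vartheta\le1$. If $c_0$ is small enough, (3.1) implies the condition on $\vartheta$ in Lemma 4. It also implies $\sigma\le\sqrt{c_0N}$, so the distributions in Lemma 4 satisfy (C2) for large $N$.

Given a pair $(\xi,Y)$ from Lemma 3, a machine can draw $\epsilon$ from $\nu_{\operatorname{sign}(Y)}$ and form $(x,y)$ as in Lemma 4. Because $\nu_z$ is affine in $z$, this gives exactly $\epsilon\mid\xi\sim\nu_{\vartheta\chi_S(\xi)}$. Run the given protocol on these observations and output $\widehat S(\widehat\beta)$.

By Lemma 3, there is $S\in\mathcal S$ for which this succeeds with probability at most $0.1$. By Lemma 4, with probability at least $0.8$ the point $\widehat\beta$ is farther than $\lambda/20$ from $\{F\le\min F+\vartheta\Lambda/10\}$. Since $\vartheta\Lambda\ge c\theta\lambda^2/p$, both conclusions follow. ∎

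*Proof of Theorem 4:* The gradient of $Q_N$ along any segment is obtained by integrating

$$H_N(\beta)=\frac2N\sum_{i=1}^Nx_ix_i^{\mathrm T}\{\tau+\kappa I(y_i\le x_i^{\mathrm T}\beta)\}.$$

Define $H'$ from $Q'$ in the same way. Both matrices have the same expectation $\bar H(\beta)$, which lies between $2\tau\mu I$ and $4\mu I$.

Each entry involves a fixed bounded function multiplied by indicators from a class of VC dimension at most $p+1$. For a sample of size $k$, the supremum over $\beta$ of its squared deviation therefore has expectation at most $Cp/k$ [24, Theorems 2.6.7 and 2.14.1]. Sum over the entries and apply Markov's inequality. With probability at least $0.9$,

$$\sup_\beta\max\{\|H_N(\beta)-\bar H(\beta)\|,\ \|H'(\beta)-\bar H(\beta)\|\}\le\eta:=C\sqrt{p^3/n'}\le\tau\mu.$$

On this event, $Q_N$ is $\tau\mu$-strongly convex and $5\mu$-smooth. As in Theorem 1, step 1 with step size $1/(5\mu)$ gives $\|\nabla Q_N(\bar\beta)\|\le\lambda$. By (A.2), every global minimizer of $F$ lies within $r=2\lambda\sqrt p/(\tau\mu)$ of $\bar\beta$.

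The difference between $F$ and the penalized GEL in step 3 has gradient zero at $\bar\beta$, and its gradient is $2\eta$-Lipschitz. On the ball, it is therefore within $\eta r^2$ of a constant. A minimizer of the penalized GEL over the ball thus has excess at most

$$2\eta r^2\le Cp^{5/2}\lambda^2/\sqrt{n'}.$$

On the relevant bounded sets, both objectives are Lipschitz in $\beta$ and in the transmitted numbers, with constants bounded by a power of $N$. Rounding to $C\log N$ bits adds at most $N^{-3}\le\lambda^2/\sqrt{n'}$ to the excess. Numbers outside the representable range are clipped, so the stated bit count holds on every input. ∎

*Proof of Corollary 1:* For the lower bound, apply Theorem 3 with $\sigma=p\lambda$. Condition (3.1) becomes $B+n\log(2m)\le c_0N/p^6$, which holds when $b'$ is large enough. For the upper bound, apply Theorem 4 with $n'=n+\lfloor cB/(p\log N)\rfloor$. The assumptions on $n$, $B/m$ and $N/B$ ensure that $n\ge Cp^3$, that $n'\le N$, and that the algorithm stays within the budget. ∎
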